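\documentclass[10pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{problem}{Problem Statement}
\newcommand{\real}{\mathbb{R}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\expec}{\mathrm{E}}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\uns}{\mathrm{x}_{\mathrm{uns}}}
\newcommand{\imc}{\mathrm{imc}}
\newcommand{\Y}{\mathrm{Y}}
\newcommand{\adv}{\boldsymbol{\pi}}
\newcommand{\kmax}{k_{\max}}

\begin{document}
\title{A Short Proof of the Interval Markov Chain Bounds on the Sampling Behaviour of Stochastic Event-Triggered Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
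\maketitle

\begin{abstract}
Delimpaltadakis, Laurenti and Mazo used an Interval Markov Chain (IMC) to bound expected discounted rewards on the sampling behaviour of a stochastic linear periodic event-triggered control (PETC) system. Here, we give a short proof of their theorem, for bounded measurable rewards and any discount factor in $[0,1)$. We count, with discount, the system's transitions between the cells of the abstraction. The normalized counts form a single Markov chain inside the IMC, which gives both bounds for all rewards at once. No value functions, extremal points or value iteration are involved. As in the original proof, the IMC's intervals must enclose the one-step probabilities between cells. The inequality originally printed for the probability of leaving the partitioned domain does not ensure this, and its authors later replaced it. We show by an example that the theorem is false with the printed inequality.
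\end{abstract}

\section{Introduction}
In Event-Triggered Control (ETC), the state of the plant decides when measurements are transmitted, so under noise the sampling pattern is a stochastic process. To assess this process, Delimpaltadakis, Laurenti and Mazo \cite{dlm21} abstracted it by an IMC. Their main result, \cite[Theorem 4.1]{dlm21}, places the expected discounted reward of a stochastic linear PETC system between two quantities that can be computed on the IMC with the algorithms of \cite{givan}.

One approach to proving such bounds is based on \emph{value functions}. The proof in \cite{dlm21} introduces one value function for the system and one for the IMC, selects a minimizer of the former in each cell, and builds an adversary from these points. The two functions are then compared by two inductions over value iteration, one for the absorbing state and one for the other states. The upper bound requires a second adversary. The extended version \cite{dlm22} treats finite horizons, again by induction over value iteration, with time-varying adversaries.

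A different approach compares the \emph{processes} themselves. For finite chains, interval abstractions are related to the concrete chain by simulation in \cite{fecher}. Erreygers and De Bock \cite{erreygers} show that a lumped continuous-time chain belongs to a set of processes, not necessarily Markov or homogeneous, described by an imprecise Markov chain. For continuous state spaces, Meng and Liu \cite{meng} address temporal-logic properties by comparing laws on infinite paths, with transition matrices that vary in time. Arguments of this kind apply to other properties as well, but they follow the process step by step, with a new choice of transition probabilities at each step.

Here, we use the fact that a discounted reward on the cells depends only on finitely many numbers: the expected discounted numbers of visits to the cells. It suffices to reproduce these, and one matrix does so. The proof consists of one averaged inequality and one finite linear equation. Both bounds come from the same time-invariant adversary, the absorbing state needs no separate estimate, and no minimum has to be attained.

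The underlying device is not ours. Dividing discounted occupation measures is the classical way of replacing an arbitrary policy of a Markov decision process by a stationary one \cite[Chapter 3]{altman}, and its time-varying counterpart is due to Derman and Strauch \cite{derman}. Weighting the states of a cell by how often they are visited is familiar in state aggregation \cite{vanroy}. The map from paths of the system to paths of the IMC is described in \cite{dlm21}. Our contribution is to combine these into a proof of the theorem of \cite{dlm21}; we use no result from the works above. The proof needs intervals that enclose the true one-step probabilities, as does the original one. Section \ref{sec:intervals} shows that one inequality printed in \cite{dlm21}, and changed in \cite{dlm22}, is too weak for the theorem to hold.

\section{Preliminaries}
\subsection{Notation}
We write $\mathbb{N}_{[0,k]}=\{0,\dots,k\}$, and $\overline{X}=\real^n\setminus X$ for $X\subseteq\real^n$. The $i$-th element of a path $\omega$ is $\omega(i)$, starting from $i=0$. On a finite set, measures are row vectors and rewards are column vectors.

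\subsection{Interval Markov Chains}
\begin{definition}[IMC]
An IMC $\sys_\imc=(Q_\imc,p_{0,\imc},\check P,\hat P)$ consists of a finite set $Q_\imc$, an initial distribution $p_{0,\imc}$, and matrices $\check P\le\hat P$ with entries in $[0,1]$ such that $\sum_{q'}\check P(q,q')\le1\le\sum_{q'}\hat P(q,q')$ for every $q$.
\end{definition}
Let $\Gamma_q$ be the set of probability vectors lying entrywise between $\check P(q,\cdot)$ and $\hat P(q,\cdot)$. It is nonempty, as it contains a convex combination of these two rows.
\begin{definition}[Adversary]
An adversary $\adv$ assigns to each finite path ending in $q$ an element of $\Gamma_q$, from which the next state is drawn. We write $\Pi$ for the set of adversaries, and $\expec_\adv$ for expectation over the resulting path $\tilde\omega$, with $\tilde\omega(0)\sim p_{0,\imc}$.
\end{definition}
A matrix $P$ is \emph{feasible} if $P(q,\cdot)\in\Gamma_q$ for all $q$. We identify it with the adversary that always chooses $P(q,\cdot)$ at $q$. Under this adversary $\tilde\omega(i)$ has law $p_{0,\imc}P^i$. Thus, for $\gamma\in[0,1)$ and $r:Q_\imc\to\real$,
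\begin{equation}\label{geometric}
\expec_P\Big(\sum_{i=0}^\infty\gamma^ir(\tilde\omega(i))\Big)=\sum_{i=0}^\infty\gamma^ip_{0,\imc}P^ir=p_{0,\imc}(I-\gamma P)^{-1}r,
\end{equation}
where the geometric series converges to the inverse because $\|\gamma P\|_\infty=\gamma<1$.

\subsection{Stochastic Linear PETC Systems}
Given the last transmitted state $x\in\real^n$, the plant evolves until the next event as
\begin{equation}\label{sde}
d\zeta(t;x)=A\zeta(t;x)\,dt+BKx\,dt+B_w\,dW(t),\qquad\zeta(0;x)=x,
\end{equation}
where $W$ is a Wiener process. We keep the standing assumption of \cite{dlm21}.
\begin{assumption}\label{assum}
The pair $(A,B_w)$ is controllable, and the interevent time is
\begin{equation}\label{trig}
\tau(x)=\min\big(\{\kmax\}\cup\{k\in\{1,\dots,\kmax\}:|\zeta(k;x)-x|_\infty>\epsilon\}\big),
\end{equation}
for a given $\epsilon>0$ and a given integer $\kmax\ge1$.
\end{assumption}
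By controllability, $\zeta(t;x)$ is a non-degenerate Gaussian vector for $t>0$.

\section{Problem Formulation}
Let $Q=\real^n\times\mathbb{N}_{[0,\kmax]}$. The \emph{sampling behaviour} is the sequence $\omega(0),\omega(1),\dots$ of pairs of transmitted states and interevent times. It is the Markov chain on $Q$ with $\omega(0)=(x_0,0)$, where $x_0$ has density $p_0$, and with transition kernel
\begin{equation*}
T(S\,|\,(x,s))=\pr\big((\zeta(\tau(x);x),\tau(x))\in S\big),\qquad S\subseteq Q\text{ Borel}.
\end{equation*}
Its law is denoted by $\pr_\Y$. For a Borel reward $R:Q\to[0,R_{\max}]$ and $\gamma\in[0,1)$, put
\begin{equation}\label{f}
f(\omega)=\sum_{i=0}^\infty\gamma^iR(\omega(i)).
\end{equation}
\begin{problem}
Bound $\expec_{\pr_\Y}(f(\omega))$ from below and above by expected discounted rewards of an IMC.
\end{problem}

\section{Bounding the Sampling Behaviour via IMCs}
We recall the abstraction of \cite{dlm21}. A compact polytope $X\subset\real^n$ is partitioned into convex polytopes $\reg_1,\dots,\reg_m$, which meet only on their boundaries. We assign each shared point to the polytope of lowest index. This changes no probability below, since $x_0$ and all $\zeta(k;x)$ with $k\geq1$ have densities. The \emph{cells}
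\begin{equation*}
\reg_j\times\{s\}\quad(1\le j\le m,\ s\in\mathbb{N}_{[0,\kmax]})\qquad\text{and}\qquad\uns=\overline{X}\times\mathbb{N}_{[0,\kmax]}
\end{equation*}
then partition $Q$. Let $\sys_\imc$ be an IMC whose states are these cells, with $p_{0,\imc}(q)=\pr_\Y(\omega(0)\in q)$, such that for all cells $q'$:
\begin{align}
&\check P(q,q')\le T(q'\,|\,y)\le\hat P(q,q')\qquad\text{for all }q\ne\uns\text{ and }y\in q,\label{enclose}\\
&\check P(\uns,q')=\hat P(\uns,q')=\mathbf{1}\{q'=\uns\}.\label{absorb}
\end{align}
The IMC is equipped with rewards $\underline R,\overline R:Q_\imc\to[0,R_{\max}]$ satisfying
\begin{equation}\label{rewards}
\underline R(q)\le R(y)\le\overline R(q)\qquad\text{for all $q\in Q_\imc$ and $y\in Q$ such that $y\in q$ or $q=\uns$}.
\end{equation}
This includes the choice made in \cite{dlm21}: the minimum and maximum of $R$ over $q$ if $q\neq\uns$, and over all of $Q$ if $q=\uns$.

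\begin{theorem}\label{main}
Consider the PETC system \eqref{sde}-\eqref{trig} under Assumption \ref{assum}, an IMC as above satisfying \eqref{enclose}-\eqref{absorb}, and $\gamma\in[0,1)$. For every Borel $R:Q\to[0,R_{\max}]$, with $f$ as in \eqref{f} and $\underline R,\overline R$ as in \eqref{rewards},
\begin{equation*}
\inf_{\adv\in\Pi}\expec_\adv\Big(\sum_{i=0}^\infty\gamma^i\underline R(\tilde\omega(i))\Big)\le\expec_{\pr_\Y}(f(\omega))\le\sup_{\adv\in\Pi}\expec_\adv\Big(\sum_{i=0}^\infty\gamma^i\overline R(\tilde\omega(i))\Big).
\end{equation*}
Moreover, both inequalities hold with $\adv$ fixed to one feasible matrix $P$, which does not depend on the rewards.
\end{theorem}
\begin{proof}
Let $z_i$ be the cell containing $\omega(i)$ until the path first enters $\uns$, and let $z_i=\uns$ from then on. Count visits and transitions with discount:
\begin{equation*}
\mu(q)=\sum_{i=0}^\infty\gamma^i\,\pr_\Y(z_i=q),\qquad F(q,q')=\sum_{i=0}^\infty\gamma^i\,\pr_\Y(z_i=q,\ z_{i+1}=q').
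\end{equation*}
By \eqref{rewards}, $\underline R(z_i)\le R(\omega(i))\le\overline R(z_i)$ on every path, so
\begin{equation}\label{sandwich}
\mu\underline R\le\expec_{\pr_\Y}(f(\omega))\le\mu\overline R.
\end{equation}

Given $\omega(0),\dots,\omega(i)$ with $z_i=q$, the probability that $z_{i+1}=q'$ lies in $[\check P(q,q'),\hat P(q,q')]$. Indeed, if $q\ne\uns$ it equals $T(q'|\omega(i))$ with $\omega(i)\in q$, and \eqref{enclose} applies; if $q=\uns$, \eqref{absorb} applies. Integrating over $\{z_i=q\}$ and summing with weights $\gamma^i$ gives
\begin{equation*}
\mu(q)\check P(q,q')\le F(q,q')\le\mu(q)\hat P(q,q').
\end{equation*}
As $\sum_{q'}F(q,q')=\mu(q)$, we can therefore write $F(q,q')=\mu(q)P(q,q')$ with $P$ feasible: divide by $\mu(q)$ if it is positive, and take any row from $\Gamma_q$ otherwise.

Separating the term $i=0$ in the definition of $\mu$ gives $\mu(q')=p_{0,\imc}(q')+\gamma\sum_qF(q,q')$. That is,
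\begin{equation*}
\mu=p_{0,\imc}+\gamma\mu P,\qquad\text{or}\qquad\mu=p_{0,\imc}(I-\gamma P)^{-1}.
\end{equation*}
By \eqref{geometric}, the two bounds in \eqref{sandwich} are the expected discounted sums of $\underline R$ and $\overline R$ under the adversary $P$.
\end{proof}

\begin{remark}
Paths that leave $X$ and later return are included: after the first exit, \eqref{rewards} bounds their reward wherever they are. The dynamics entered only through the Markov property. Hence the proof applies to any Markov chain, with any initial law, and any finite measurable partition for which \eqref{enclose}-\eqref{rewards} hold, provided $p_{0,\imc}$ is the law of the initial cell.
\end{remark}
\begin{remark}
The matrix $P$ may depend on $\gamma$ and $p_0$, whereas the adversaries of \cite{dlm21} depend on $\gamma$, on $R$ and on which bound is sought. Neither construction is meant for computation. The infimum and supremum are still evaluated as in \cite{givan}.
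\end{remark}
\begin{remark}
If the sum over $i$ is omitted, the same argument yields feasible matrices $P_i$ with $\pr_\Y(z_i=q,z_{i+1}=q')=\pr_\Y(z_i=q)P_i(q,q')$, as in \cite{derman}. Then $z_i$ has law $p_{0,\imc}P_0\cdots P_{i-1}$. So the adversary that uses $P_i$ at time $i$ gives the analogous bounds for finite-horizon sums and averages, which are among the rewards studied in \cite{dlm22}.
\end{remark}

\section{Transition Probability Intervals}\label{sec:intervals}
Here, we compare \eqref{enclose} with the inequalities printed in \cite[eq.~(8)]{dlm21}. For $q'\ne\uns$, they express the same requirement. For $q'=\uns$, put $g_k(x)=\pr(\zeta(k;x)\in\overline X,\ \tau(x)=k)$, so that
\begin{equation*}
T(\uns\,|\,(x,s))=\sum_{k=0}^{\kmax}g_k(x).
\end{equation*}
For $q=\reg_j\times\{s\}$, the printed inequalities are
\begin{equation}\label{printed}
\check P(q,\uns)\le\min_{x\in\reg_j,\,k}g_k(x),\qquad\hat P(q,\uns)\ge\max_{x\in\reg_j,\,k}g_k(x).
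\end{equation}
The first implies the lower bound in \eqref{enclose}. The second controls only the largest term of the sum.

Condition \eqref{enclose} is the intended hypothesis. It is stated in words at the start of \cite[Section 4]{dlm21}, and the proof there uses it to assert that its adversary is feasible. In \cite[eq.~(7)]{dlm22}, the right-hand sides of \eqref{printed} are replaced by $\sum_k\min_xg_k(x)$ and $\sum_k\max_xg_k(x)$, which do imply \eqref{enclose}. Thus, Theorem \ref{main} covers these intervals, as well as every IMC of \cite{dlm21} in which $\hat P(q,\uns)$ bounds the probability of leaving $X$ from $q$. This last requirement cannot be dropped:

\begin{proposition}\label{counter}
If \eqref{enclose} is replaced by \eqref{printed} for $q'=\uns$, the lower bound of Theorem \ref{main} can fail, even with $n=1$, $\kmax=2$ and the rewards $\underline R,\overline R$ of \cite{dlm21}.
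\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

\section{Conclusion}
We have given a short proof of the discounted-reward bounds of \cite{dlm21}, for IMCs whose intervals enclose the one-step probabilities between cells. The system's own discounted transition counts define a Markov chain inside the IMC, and this chain yields both bounds. The computation of the intervals, for which we refer to \cite{dlm22}, is a separate matter and plays no role in the proof.

\section*{Appendix}
\begin{proof}[\textbf{Proof of Proposition \ref{counter}}]
Take $n=1$, $A=-1$, $B=K=1$, $B_w=10$ and $\kmax=2$. Then
\begin{equation*}
\zeta(t;x)=x+Z_t,\qquad Z_t=10\int_0^te^{-(t-u)}\,dW(u).
\end{equation*}
For $t\ge1$, $Z_t$ is Gaussian with variance $50(1-e^{-2t})>25$, so its density is below $1/(5\sqrt{2\pi})<1/12$. Choose $\epsilon$ with $\pr(|Z_1|>\epsilon)=1/2$. For every $x$, $\tau(x)$ then equals $1$ or $2$ with probability $1/2$ each, and so $g_k(x)\le1/2$.

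Let $X=\reg_1=[0,1]$, let $p_0$ be uniform on $X$, and take $\gamma=1/2$ and $R((x,s))=\mathbf 1\{x\in X\}$. Then $\underline R(q)=\mathbf 1\{q\ne\uns\}$. For $q,q'\ne\uns$, set
\begin{equation*}
\check P(q,q')=\check P(q,\uns)=0,\qquad\hat P(q,q')=1,\qquad\hat P(q,\uns)=1/2.
\end{equation*}
Together with \eqref{absorb}, this defines an IMC that satisfies \eqref{printed}, and satisfies \eqref{enclose} for $q'\neq\uns$. Under any adversary, $\tilde\omega(i)\ne\uns$ with probability at least $2^{-i}$. Hence
\begin{equation*}
\inf_{\adv\in\Pi}\expec_\adv\Big(\sum_{i=0}^\infty\gamma^i\underline R(\tilde\omega(i))\Big)\ge\sum_{i=0}^\infty4^{-i}=\frac43.
\end{equation*}
On the other hand, from any $x\in\real$, the next transmitted state lies in $X$ with probability at most $\pr(x+Z_1\in X)+\pr(x+Z_2\in X)\le1/6$. Therefore
\begin{equation*}
\expec_{\pr_\Y}(f(\omega))\le1+\frac16\sum_{i=1}^\infty2^{-i}=\frac76<\frac43.\qedhere
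\end{equation*}
\end{proof}

\begin{thebibliography}{9}
\bibitem{dlm21} G.~Delimpaltadakis, L.~Laurenti, and M.~Mazo Jr., ``Abstracting the sampling behaviour of stochastic linear periodic event-triggered control systems,'' arXiv:2103.13839, 2021.
\bibitem{givan} R.~Givan, S.~Leach, and T.~Dean, ``Bounded-parameter Markov decision processes,'' \emph{Artificial Intelligence}, vol.~122, pp.~71--109, 2000.
\bibitem{dlm22} G.~Delimpaltadakis, L.~Laurenti, and M.~Mazo Jr., ``Formal analysis of the sampling behaviour of stochastic event-triggered control,'' arXiv:2202.10178, 2022.
\bibitem{fecher} H.~Fecher, M.~Leucker, and V.~Wolf, ``Don't know in probabilistic systems,'' in \emph{Model Checking Software (SPIN)}, Springer, 2006.
\bibitem{erreygers} A.~Erreygers and J.~De Bock, ``Computing inferences for large-scale continuous-time Markov chains by combining lumping with imprecision,'' arXiv:1804.01020, 2018.
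\bibitem{meng} Y.~Meng and J.~Liu, ``Robustly complete finite-state abstractions for verification of stochastic systems,'' arXiv:2205.01854, 2022.
\bibitem{altman} E.~Altman, \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.
\bibitem{derman} C.~Derman and R.~E.~Strauch, ``A note on memoryless rules for controlling sequential control processes,'' \emph{Annals of Mathematical Statistics}, vol.~37, pp.~276--278, 1966.
\bibitem{vanroy} B.~Van Roy, ``Performance loss bounds for approximate value iteration with state aggregation,'' \emph{Mathematics of Operations Research}, vol.~31, pp.~234--244, 2006.
\end{thebibliography}
\end{document}
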